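# A Missing Term in the Multi-Power Law: SGD Learning Rate Schedules Beyond Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-Power Law predicts a loss curve from its learning rate (LR) schedule. Its derivation concerns SGD on a quadratic, where the initial error decays with an exponent $\alpha$ and past gradient noise is forgotten with an exponent $\beta$. We determine what survives when the curvature may differ from that of the quadratic by a factor $1\pm\varepsilon$. We assume additive Gaussian noise, power-law spectra with $\alpha,\beta\in(0,1)$, and deterministic schedules below a stability threshold.

For standard schedules that decay to zero, the worst-case loss is, up to constants, the quadratic law plus $\varepsilon^2\eta_{\max}$. For every fixed $\varepsilon\in(0,1/2]$, the best worst-case rate over all $T$-step schedules is $T^{-\alpha/(1+\alpha)}$. This is polynomially slower than at $\varepsilon=0$, and a constant LR matches it up to a logarithm. We also find the optimal rate when the curvature error vanishes at the minimizer with a Hölder modulus. With a Lipschitz modulus, the quadratic rate survives exactly when $\alpha\ge2\beta$.

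Finally, we solve a river-valley model with power-law sharpening and noise transverse to the river. The optimal exponent is again $\alpha/(1+\alpha)$, and we obtain the exact leading constant, even among adaptive stable schedules.

## 1 Introduction

Choosing an LR schedule by trial is too expensive for large models, so one would like to compute its effect in advance. Luo et al. (2025) proposed the Multi-Power Law (MPL) for this purpose. It combines a power law in the LR sum with a power-law response to each LR reduction. They derived a version of it for SGD on quadratics, and named non-quadratic losses, river-valley landscapes and varying peak LRs as open directions.

The quadratic theory has a strong consequence. All the loss caused by a large LR is temporary, so one can train at a high LR and remove the noise afterwards. Optimized schedules therefore improve the *exponent* of the loss over a constant LR (Li et al., 2026; Bordelon & Mori, 2026). The usual reason to trust such conclusions more widely is that a smooth loss is nearly quadratic near a minimizer. This paper tests that reason: *if a loss is nearly quadratic, does it obey nearly the same law, and is its best schedule nearly as good?*

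**Our Contribution: A Term That Is Not Forgotten.** In general the answer is no. Take the worst case over losses whose curvature is within a factor $1\pm\varepsilon$ of a fixed power-law quadratic, under the same Gaussian noise. For schedules that decay polynomially to zero, we prove

$$
\sup\ \mathbb E\,\mathcal L(\theta_T)\ \asymp\ \underbrace{(1+S_1)^{-\alpha}+\sum_{k=1}^T\frac{\eta_k^2}{(1+S_k)^{1+\beta}}}_{\text{quadratic law}}\ +\ \varepsilon^2\eta_{\max},\qquad S_k:=\sum_{t=k}^T\eta_t. \tag{1}
$$

The last term has a simple origin. Fluctuations in a sharp direction exert a force with nonzero mean on the flat directions. A cooldown removes the fluctuations quickly, but undoing the displacement can take as large an LR sum as was spent creating it.

Our results are the following.

1. We bound the loss of every nearly quadratic problem under every deterministic stable schedule. For polynomial decay to zero, the bound is tight in the worst case (Section 3).
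2. We find the optimal worst-case rate over all such schedules, uniformly in $\varepsilon$ and for every Hölder modulus of the curvature. For each modulus, one explicit loss exhibits the new obstruction at all horizons, up to a factor $\log^2T$, even with checkpoint averaging (Section 4).
3. In a sharpening river valley with transverse noise, we derive the limiting final loss and the optimal constant. Arbitrarily weak power-law sharpening limits the exponent to $\alpha/(1+\alpha)$ (Section 5).

## 2 Preliminary

**Learning Rate Schedule.** Outside Section 5, a schedule is any deterministic sequence $E=(\eta_1,\dots,\eta_T)$ in $[0,1/4]$. It need not be monotone. Write $S_k(t)=\sum_{j=k}^t\eta_j$, $S_k=S_k(T)$ and $\eta_{\max}=\max_t\eta_t$.

A *power decay* of order $q>0$ satisfies $\eta_t\asymp\eta_{\max}((T-t+1)/T)^q$. Examples are linear and cosine decay to zero, and stable-decay schedules whose linear or $(1-\tau)^{1.5}$ cooldown occupies a fixed fraction of training.

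**Schedule Functionals.** Define

$$
N(t)=\sum_{k=1}^t\frac{\eta_k^2}{(1+S_k(t))^{1+\beta}},\qquad Q=(1+S_1)^{-\alpha}+N(T),\qquad M=\sum_{k=1}^T\frac{\eta_k^2}{1+S_k}.
$$

With $G(x)=1-(1+x)^{-\beta}$ and $\eta_0=\eta_{\max}$, summation by parts gives

$$
N(T)\asymp\eta_0G(S_1)-\sum_{k=1}^T(\eta_{k-1}-\eta_k)G(S_k).
$$

Thus $Q$ has the form of the MPL that Luo et al. derive for quadratics. The functional $M$ is a regularized form of the noise term in convex last-iterate bounds (Defazio et al., 2023). It always satisfies $M\le\eta_{\max}\log(1+S_1)$.

## 3 What Remains of the Multi-Power Law?

### 3.1 Setup

Let $H=\operatorname{diag}(\lambda_i)$ act on $\ell^2$, with $1=\lambda_1\ge\lambda_2\ge\dots>0$, and let $|\cdot|$ be the $\ell^2$ norm. For a fixed $w_0\in\ell^2$, consider

$$
\mathcal L(\theta)=F(w_0+H^{1/2}\theta),\qquad F(w)=\tfrac12|w|^2+R(w).
$$

The vector $w=w_0+H^{1/2}\theta$ plays the role of $H^{1/2}(\theta-\theta_*)$, and $R=0$ is the quadratic model. SGD starts at $\theta_0=0$ and follows

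$$
\theta_t=\theta_{t-1}-\eta_t\big(\nabla\mathcal L(\theta_{t-1})+\xi_t\big),
$$

where the $\xi_t\sim\mathcal N(0,\Sigma)$ are independent. We use a cumulative form of the spectral assumption of Luo et al.

**Assumption 1.** We have $\Sigma_{11}>0$, and there are $\alpha,\beta\in(0,1)$ such that for all $\mu\in(0,1]$,

$$
\sum_{\lambda_i\le\mu}w_{0,i}^2\asymp\mu^\alpha,\qquad\sum_{\lambda_i\le\mu}\Sigma_{ii}\asymp\mu^\beta.
$$

**Nearly Quadratic Losses.** For $\varepsilon\in[0,1/2]$ and $s\in[0,1]$, let $\mathcal F(\varepsilon,s)$ consist of the differentiable $F$ with $R(0)=0$, $\nabla R(0)=0$ and

$$
|\nabla R(w)-\nabla R(w')|\le\varepsilon\,\min\{1,\max(|w|,|w'|)\}^s\,|w-w'|. \tag{2}
$$

All these losses are convex with infimum zero. For $s=0$, condition (2) says that the curvature of $\mathcal L$ lies between $(1-\varepsilon)H$ and $(1+\varepsilon)H$. For $s>0$, the curvature error also vanishes at $w=0$, with a Lipschitz modulus when $s=1$.

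Implied constants depend only on Assumption 1, on $s$, and on the shape of a power decay when one is named. They do not depend on $\varepsilon$, $T$ or $F$.

### 3.2 Main Theorem

**Theorem 1.** *Under Assumption 1, the following hold for every schedule.*

*(a) Every $F\in\mathcal F(\varepsilon,0)$ satisfies*

$$\mathbb E\mathcal L(\theta_T)\lesssim Q+\varepsilon^2M.$$

*(b) If $s>0$ and $\varepsilon^2\eta_{\max}^s\log^4(2+T)\le1$, every $F\in\mathcal F(\varepsilon,s)$ satisfies*

$$\mathbb E\mathcal L(\theta_T)\lesssim Q+\varepsilon^2(\eta_{\max}+M)^{1+s}.$$

*(c) If $S_1\ge2$, then for every $s\in[0,1]$,*

$$\sup_{F\in\mathcal F(\varepsilon,s)}\mathbb E\mathcal L(\theta_T)\gtrsim Q+\varepsilon^2(S_1/T)^{1+s}.$$

The proof is in Appendices A and B. A power decay has $S_1/T\asymp\eta_{\max}$ and $M\lesssim\eta_{\max}$, so under the stated conditions the bounds meet at

$$Q+\varepsilon^2\eta_{\max}^{1+s}.$$

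The case $s=0$ is (1).

Part (a) connects two formulas that are both used to describe loss curves. The spectral law $Q$ comes first, and the convex bound $M$ enters with the squared departure from a quadratic as its coefficient.

At a fixed peak LR, the new term in (1) has the same order for every power decay and every horizon. A fit made at one peak LR could therefore mistake it for irreducible loss. It matters once the peak LR is tuned.

## 4 The Missing Term Changes the Optimal Schedule

**Theorem 2.** *Under Assumption 1, let $T$ exceed a constant independent of $\varepsilon$. With $F$ ranging over $\mathcal F(\varepsilon,s)$, both $\inf_E\sup_F\mathbb E\mathcal L(\theta_T)$ and $\sup_F\inf_E\mathbb E\mathcal L(\theta_T)$ are of order*

$$
T^{-\alpha}+T^{-\frac{\alpha}{1+\alpha-\beta}}+\Big(\frac{\varepsilon^2}{T^{1+s}}\Big)^{\frac{\alpha}{1+s+\alpha}}. \tag{3}
$$

*Power decay of any order $q>\beta/(1-\beta)$ attains this rate with a tuned peak LR.*

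The hard loss need not depend on the horizon.

**Theorem 3.** *Under Assumption 1, fix $\varepsilon\in(0,1/2]$ and $s\in[0,1]$. There is one $F\in\mathcal F(\varepsilon,s)$, real-analytic when $s=1$, with the following property. For every $T\ge2$, every schedule, and every deterministic convex combination $\bar\theta$ of $\theta_0,\dots,\theta_T$,*

$$
\mathbb E\mathcal L(\bar\theta)\gtrsim\frac{\varepsilon^2}{\log^2T}\;T^{-\frac{\alpha(1+s)}{1+s+\alpha}}.
$$

Appendix B proves both theorems.

**The Optimal Exponent Can Jump at the Quadratic.** The first two terms of (3) are the known quadratic rates. For fixed $\varepsilon>0$, the optimal exponent becomes

$$
\frac{\alpha}{1+\max\{\alpha-\beta,\ \alpha/(1+s)\}}.
$$

It equals the quadratic exponent exactly when $\beta\le\alpha s/(1+s)$. This never happens for $s=0$, and for $s=1$ it requires $\alpha\ge2\beta$. In particular, the rate $T^{-\alpha}$, attained on quadratics by stable-decay schedules when $\alpha<\beta$, is lost for every $s\in[0,1]$.

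**Decay Can Lose Its Polynomial Advantage.** By Theorem 1(a), a constant LR of order $T^{-\alpha/(1+\alpha)}$ gives loss $O(T^{-\alpha/(1+\alpha)}\log T)$. On the loss of Theorem 3 with $s=0$, schedules and checkpoint averages improve on this bound by at most logarithmic factors.

**The LR Must Shrink with the Horizon.** For $s=0$ and fixed $\varepsilon>0$, Theorem 1(c) forces every schedule attaining the worst-case rate (3) to have mean LR of order $T^{-\alpha/(1+\alpha)}$.

Luo et al. fit $(\alpha,\beta)=(0.42,0.88)$, $(0.46,0.60)$ and $(0.53,0.41)$. All three pairs have $\alpha<2\beta$. They give $\alpha/(1+\alpha)$ between $0.30$ and $0.35$, close to the exponent of about $0.3$ that Bjorck et al. (2025) report for the optimal LR. The quadratic theory gives LR exponents $0$, $0$ and $0.11$. This comparison is only suggestive, since those experiments use adaptive optimizers.

## 5 An Exact Law in a Sharpening River Valley

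The preceding lower bounds use a constructed perturbation. The same exponent arises when a valley becomes sharper as the loss decreases.

### 5.1 Setup

Fix $p>0$ and $0<\kappa<\min(1,p)$. For $x\in\ell^2$ and $y\ge1$, let

$$
\mathcal L(x,y)=y^{-p}+\tfrac12y^\kappa\langle x,Hx\rangle .
$$

SGD starts at $(0,1)$, and $y$ is projected onto $[1,\infty)$ after each step. The noise $\mathcal N(0,\Sigma)$ acts only on $x$, with $\sigma^2:=\operatorname{tr}\Sigma\in(0,\infty)$. Assumption 1 is not needed here.

Gradient flow has loss asymptotic to $AS^{-\alpha}$ at time $S$. In this section,

$$
\alpha:=\frac p{p+2},\qquad A:=(p(p+2))^{-\alpha},\qquad\rho:=\frac\alpha{1+\alpha},\qquad c_*:=\Big(\frac{\kappa\sigma^2}{2p^2(p+1)}\Big)^{\rho}.
$$

A *stable rule* chooses $\eta_t\ge0$ from the past trajectory, subject to $\eta_ty_{t-1}^\kappa\le1$.

### 5.2 Results

**Theorem 4.** *In this model, the following hold as $T\to\infty$.*

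*(a) For every $\delta>0$, uniformly over stable rules, $\mathcal L(x_T,y_T)\ge(1-\delta)c_*T^{-\rho}$ with probability tending to one.*

*(b) Let $e$ be continuous on $[0,1]$ and positive on $(0,1)$, with $e(1)=0$. The schedule $\eta_t=T^{-\rho}e(t/T)$ is stable for large $T$, and $T^\rho\mathcal L(x_T,y_T)\to A\,U(1)^{-\alpha}$ in probability, where*

$$
U'=e-\frac{\kappa\sigma^2}{4pA}\,e^2\,U^\alpha,\qquad U(0)=0. \tag{4}
$$

*(c) The infimum of the limits in (b) is $c_*$. It is approached whenever the profiles converge in $L^2$ to $e_*(\tau)=\frac{2pc_*}{\kappa\sigma^2}\tau^{-\rho}$.*

Appendix C gives the proof. Equation (4) replaces the LR sum $\int e$ by a smaller effective sum $U$. Under $e_*$, the LR is proportional to the current river loss and $U'=e/2$, so exactly half of the LR sum is lost.

For comparison, suppose $\kappa=0$ and $x$ is finite-dimensional. The two variables then decouple, and power decay of high order from a constant peak attains $O(T^{-\alpha})$. Arbitrarily weak sharpening therefore changes the optimal exponent.

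## 6 Related Work

**Schedule-Aware Scaling Laws.** Luo et al. (2025) derive their law for noisy quadratics, and Li et al. (2025) prove functional scaling laws for kernel regression. Li et al. (2026) and Bordelon & Mori (2026) optimize schedules in quadratic models, obtaining the first two terms of (3) and the role of power decay. We identify when those rates withstand a non-quadratic perturbation, and what replaces them otherwise.

**Convex Last-Iterate Bounds.** The functional $M$ comes from the analyses of Defazio et al. (2023) and Liu & Zhou (2023). Schaipp et al. (2025) and Bu et al. (2026) compare such bounds with deep learning experiments. Grimmer & Shen (2026) give exact smooth convex worst cases, using noise in a new coordinate at each step. Our lower bounds keep one Gaussian noise law and prescribed spectra. Lemma 2 adapts the suffix-averaging argument of Shamir & Zhang (2013) and Defazio et al. (2023).

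**Noise-Induced Drift.** The bias of SGD on non-quadratic losses is classical (Bach & Moulines, 2013; Dieuleveut et al., 2020), and Glasgow et al. (2022) show how it depends on smoothness. Drift along flat directions is studied by Blanc et al. (2020) and Li et al. (2022). What we add is its sharp effect on scaling exponents after optimizing over schedules.

The river-valley picture is due to Wen et al. (2024). Our valley is a power-law version of the model of Liu et al. (2025). They compute its entropic force at equilibrium and ask whether that force limits longer training. Theorem 4 answers this within the model. Its proof uses a time-dependent form of the fluctuation-dissipation identity of Yaida (2019).

## 7 Conclusions

Closeness to a quadratic does not guarantee that gradient noise is forgotten. In the worst case, the Multi-Power Law acquires a term controlled by the peak LR, and this term can determine the optimal exponent.

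Theorems 1–3 hold up to constants and do not assert that every non-quadratic loss suffers the slowdown. Theorem 4 is exact but concerns one family of landscapes. We have not treated Adam or the empirical exponent $\gamma$ of the MPL.

## A Proof of the Upper Bounds in Theorem 1

We subtract the noise process of the quadratic model and treat the remainder as perturbed gradient descent. Set

$$
z_0=0,\qquad z_t=(I-\eta_tH)z_{t-1}-\eta_t\xi_t,\qquad y_t=\theta_t-z_t .
$$

Write $Z_t=H^{1/2}z_t$ and $Y_t=w_0+H^{1/2}y_t$. Then

$$
y_t=y_{t-1}-\eta_t\big(\nabla\mathcal L(y_{t-1})+H^{1/2}r_t\big),\qquad r_t:=\nabla R(Y_{t-1}+Z_{t-1})-\nabla R(Y_{t-1}). \tag{5}
$$

The function $F$ is $\frac12$-strongly convex and $\frac32$-smooth, so $\frac14|w|^2\le F(w)\le\frac34|w|^2$.

### A.1 Two Lemmas

**Lemma 1.** *Under Assumption 1:*

*(i) There is $K>1$ such that for all $u\ge1$, the band $I(u)=\{i:1/(Ku)<\lambda_i\le1/u\}$ satisfies $\sum_{I(u)}w_{0,i}^2\gtrsim u^{-\alpha}$ and $\sum_{I(u)}\Sigma_{ii}\gtrsim u^{-\beta}$. Also, $\sum_{\lambda_i>1/u}w_{0,i}^2/\lambda_i\lesssim u^{1-\alpha}$.*

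*(ii) $\mathbb E|Z_t|^2\asymp N(t)\lesssim\eta_{\max}$. If $R=0$, then $\mathbb E\mathcal L(\theta_T)\asymp Q$.*

*(iii) $\sum_t\eta_tN(t-1)/(1+S_t)\lesssim M$.*

*(iv) A power decay of order $q$ with peak $\eta$ has $S_1\asymp\eta T$ and $M\lesssim\eta$. If $q>\beta/(1-\beta)$, it also has $N(T)\lesssim\eta(\eta T)^{-\beta}$.*

*Proof.* (i) Subtract the cumulative sums at $1/u$ and $1/(Ku)$, with $K$ large. For the last bound, sum over dyadic ranges of $\lambda_i$ and use $\alpha<1$.

(ii) For $c\in\{2,4\}$ and $S\ge0$,

$$
\sum_iw_{0,i}^2e^{-c\lambda_iS}\asymp(1+S)^{-\alpha},\qquad\sum_i\lambda_i\Sigma_{ii}e^{-c\lambda_iS}\asymp(1+S)^{-1-\beta}.
$$

The band $I(1+S)$ gives the lower bounds, and dyadic summation gives the upper bounds. Now unroll the linear recursions, using $e^{-4v}\le(1-v)^2\le e^{-2v}$ on $[0,1/4]$ and $1+S_{k+1}(t)\asymp1+S_k(t)$. Comparison with an integral gives $N(t)\le\eta_{\max}/\beta$.

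(iii) The coefficient of $\eta_k^2$ is

$$
\sum_{t>k}\frac{\eta_t}{(1+S_t)(1+S_k(t-1))^{1+\beta}},\qquad\text{where }S_k(t-1)+S_t=S_k .
$$

Terms with $S_t\ge S_k/2$ contribute $O((1+S_k)^{-1})$. The others contribute $O((1+S_k)^{-1-\beta}\log(1+S_k))$, which is also $O((1+S_k)^{-1})$.

(iv) With $n=T-t+1$ we have $S_t\asymp n\eta_t$. Hence

$$
M\lesssim\eta T^{-q}\sum_{n\le T}n^{q-1},\qquad N(T)\lesssim\eta^{1-\beta}T^{-q(1-\beta)}\sum_{n\le T}n^{q(1-\beta)-1-\beta},
$$

and both claims follow. ∎

**Lemma 2.** *Let $b_t=(1+S_1(t))^{-\alpha}$. On every sample path and for every $t\le T$,*

$$
|Y_t|^2\lesssim b_t+\sum_{k=1}^t\frac{\eta_k|r_k|^2}{1+S_k(t)}. \tag{6}
$$

*Proof.* It suffices to take $t=T$ and to discard steps with zero LR. Let $\Delta=y_k-y_{k-1}$. Smoothness and strong convexity of $F$ give, for any $v\in\ell^2$,

$$
\mathcal L(y_k)-\mathcal L(v)\le\langle\nabla\mathcal L(y_{k-1}),y_k-v\rangle-\tfrac14|H^{1/2}(y_{k-1}-v)|^2+\tfrac34|\Delta|^2 .
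$$

Substitute $\nabla\mathcal L(y_{k-1})=-\Delta/\eta_k-H^{1/2}r_k$, and use

$$
-2\langle\Delta,y_k-v\rangle=|y_{k-1}-v|^2-|y_k-v|^2-|\Delta|^2,
$$

$$
-\langle r_k,H^{1/2}(y_k-v)\rangle\le2|r_k|^2+\tfrac14|H^{1/2}(y_{k-1}-v)|^2+\tfrac14|\Delta|^2 .
$$

The total coefficient of $|\Delta|^2$ is $1-1/(2\eta_k)<0$. With $e_k=2\eta_k|r_k|^2$, we obtain

$$
\eta_k\big(\mathcal L(y_k)-\mathcal L(v)\big)\le\tfrac12|y_{k-1}-v|^2-\tfrac12|y_k-v|^2+e_k. \tag{7}
$$

Smoothness alone gives

$$
\mathcal L(y_k)-\mathcal L(y_{k-1})\le-\frac{|\Delta|^2}{2\eta_k}+|r_k||\Delta|\le e_k. \tag{8}
$$

For $1\le k\le T+1$, define

$$
D_k=1+S_k,\qquad A_k=\frac1{D_k}\Big(\mathcal L(y_T)+\sum_{j=k}^T\eta_j\mathcal L(y_j)\Big).
$$

Sum (7) with $v=y_k$, together with (8), over the steps $j>k$. This gives $D_{k+1}(A_{k+1}-\mathcal L(y_k))\le2\sum_{j>k}e_j$. Therefore

$$
A_{k+1}-A_k=\frac{\eta_k}{D_k}\big(A_{k+1}-\mathcal L(y_k)\big)\le2\Big(\frac1{D_{k+1}}-\frac1{D_k}\Big)\sum_{j>k}e_j .
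$$

Summing (7) and (8) over all steps, with $v$ arbitrary, gives

$$
D_1A_1\le\mathcal L(0)+S_1\mathcal L(v)+\tfrac12|v|^2+2\sum_je_j .
$$

Since $A_{T+1}=\mathcal L(y_T)$, telescoping yields

$$
\mathcal L(y_T)\le\mathcal L(v)+\frac{\mathcal L(0)+|v|^2/2}{D_1}+2\sum_j\frac{e_j}{D_j}.
$$

Take $v_i=-w_{0,i}/\sqrt{\lambda_i}$ when $\lambda_i>1/D_1$, and $v_i=0$ otherwise. By Assumption 1 and Lemma 1(i), the first two terms are $O(b_T)$. ∎

### A.2 Proof of Parts (a) and (b)

Since $\mathcal L(\theta_T)\lesssim|Y_T|^2+|Z_T|^2$, the two lemmas give

$$
\mathbb E\mathcal L(\theta_T)\lesssim Q+\sum_t\frac{\eta_t\,\mathbb E|r_t|^2}{1+S_t}. \tag{9}
$$

**Part (a).** By (2), $|r_t|\le\varepsilon|Z_{t-1}|$. Apply Lemma 1(ii) and (iii).

**Part (b).** Condition (2) now also gives

$$
|r_t|^2\lesssim\varepsilon^2|Z_{t-1}|^2\big(|Y_{t-1}|^2+|Z_{t-1}|^2\big)^s. \tag{10}
$$

Let $\Lambda=\log(2+T)$ and $\chi=\Lambda\max_t|Z_t|^2$. The weights $\eta_k/(1+S_k(t))$ in (6) sum to at most $\Lambda$.

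Call a step $k\le t$ *early* if $S_1(k-1)<S_1(t)/2$. The other steps have $b_{k-1}\lesssim b_t$. Since $\alpha s<1$,

$$
\sum_{k\text{ early}}\frac{\eta_kb_{k-1}^s}{1+S_k(t)}\lesssim b_t^s,\qquad\sum_{k\text{ early}}\frac{\eta_k}{1+S_k(t)}\lesssim1. \tag{11}
$$

Using $|r_k|\le|Z_{k-1}|$ in (6) gives $|Y_t|^2\lesssim b_t+\chi$ for all $t$. Insert this into (10) and apply (6) again. By (11) and Young's inequality,

$$
|Y_t|^2\lesssim b_t+\varepsilon^2\chi(b_t^s+\chi^s)\lesssim b_t+\varepsilon^2\chi^{1+s}.
$$

Each $Z_t$ is centered Gaussian with $\mathbb E|Z_t|^2\lesssim\eta_{\max}$, so $\mathbb E\exp(c|Z_t|^2/\eta_{\max})\le2$ for a constant $c>0$. A union bound gives $\|\chi\|_{L^4}\lesssim\eta_{\max}\Lambda^2$. The hypothesis $\varepsilon^2\eta_{\max}^s\Lambda^4\le1$ then implies

$$
\big\||Y_t|^2+|Z_t|^2\big\|_{L^2}\lesssim b_t+\eta_{\max}.
$$

Gaussianity also gives $\||Z_t|^2\|_{L^2}\lesssim N(t)$. Applying Cauchy–Schwarz to (10),

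$$
\mathbb E|r_t|^2\lesssim\varepsilon^2N(t-1)(b_{t-1}+\eta_{\max})^s .
$$

Put $m=\eta_{\max}+M$. In (9), bound the early steps using (11) and $N\lesssim\eta_{\max}$, and the other steps using Lemma 1(iii). The sum is at most a constant times

$$
\varepsilon^2m(b_T+m)^s\lesssim b_T+\varepsilon^2m^{1+s}.\qquad∎
$$

## B Proofs of the Lower Bounds and Optimal Rates

### B.1 The Perturbation

Let $a\in\ell^2$ satisfy $|a|\le1$ and $a_1=0$. In this appendix, write $x$ for the first coordinate of $w$, $z=\langle a,w\rangle$ and $r=\sqrt{x^2+z^2}$. Define

$$
F_a(w)=\tfrac12|w|^2-\frac{\varepsilon}{12}\,g(x,z),\qquad g(x,z)=z\,\varphi(r),\qquad\varphi(r)=\frac{r^{1+s}}{(1+r^2)^{s/2}}.
$$

Logarithmic differentiation gives $0\le\varphi'\le2\varphi/r$ and $r|\varphi''|\le7\varphi/r$. Also $\varphi/r\le\min(1,r)^s$. Thus $\|\nabla^2g\|\le11\min(1,r)^s$ for $r>0$, and $g$ is $C^1$ with $\nabla g(0)=0$.

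The map $w\mapsto(x,z)$ has norm at most one, so $F_a\in\mathcal F(\varepsilon,s)$. For $s=1$, the function $F_a$ is real-analytic.

The force on the flat directions has a fixed sign:

$$
\partial_zg=\varphi(r)+\frac{z^2\varphi'(r)}r\ \ge\ \varphi(|x|)\ \ge\ \frac{\psi(|x|)}{\sqrt2},\qquad\psi(v):=\int_0^v\min(1,v')^s\,dv'. \tag{12}
$$

The function $\psi$ is convex and increasing.

For $u\ge2$, let $a^u$ be the restriction of $w_0$ to the band $I(u)$, normalized to unit length. Its first coordinate is zero. Write $w_t=w_0+H^{1/2}\theta_t$.

**Lemma 3.** *Suppose that $a$ equals $\vartheta a^u$ on $I(u)$, where $\vartheta>0$ and $u\ge2$. For SGD on $F_a$ with any schedule, and for every $t\le T$,*

$$
\mathbb E\langle a^u,w_t\rangle\gtrsim
\begin{cases}u^{-\alpha/2},&S_1(t)<u,\\[2pt] \varepsilon\vartheta\,(u/T)^{(1+s)/2},&S_1(t)\ge u.\end{cases}
$$

*Proof.* Let $P_j=\mathbb E\,\partial_zg(x_{j-1},z_{j-1})\ge0$. For $i\in I(u)$, the update is linear apart from this force, so

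$$
\mathbb Ew_{t,i}=w_{0,i}\prod_{l\le t}(1-\eta_l\lambda_i)+\frac{\varepsilon\vartheta}{12}a_i^u\sum_{j\le t}\eta_j\lambda_iP_j\prod_{j<l\le t}(1-\eta_l\lambda_i). \tag{13}
$$

Every term has the sign of $a_i^u$. A product over steps with LR sum at most $u$ is at least $e^{-2}$. If $S_1(t)<u$, the first term and Lemma 1(i) prove the claim.

Otherwise, let $J$ be the longest block of steps ending at $t$ whose LR sum is at most $u$. That sum is at least $u-1/4$. Since $\lambda_i>1/(Ku)$, it suffices to show

$$
\sum_{j\in J}\eta_jP_j\gtrsim u\,(u/T)^{(1+s)/2}. \tag{14}
$$

*Step 1: comparison with a Gaussian process.* Since $|\partial_xg|\le2|x|$, the sharp coordinate satisfies

$$x_j=(1-\eta_jm_j)x_{j-1}-\eta_j\xi_{j,1},$$

where $m_j\in[0,2]$ is determined by the past. Let $\tilde x_0=0$ and $\tilde x_j=(1-2\eta_j)\tilde x_{j-1}-\eta_j\xi_{j,1}$.

We claim that $\mathbb Ef(x_j)\ge\mathbb Ef(\tilde x_j)$ for every even convex Lipschitz function $f$. This holds at $j=0$. The function $\tilde f(v)=\mathbb Ef(v-\eta_j\xi_{j,1})$ is again even, convex and Lipschitz, hence nondecreasing in $|v|$. By induction,

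$$
\mathbb Ef(x_j)\ge\mathbb E\tilde f\big((1-2\eta_j)x_{j-1}\big)\ge\mathbb E\tilde f\big((1-2\eta_j)\tilde x_{j-1}\big)=\mathbb Ef(\tilde x_j).
$$

In particular, $\mathbb E|x_j|\ge\sqrt{2/\pi}\,d_j$, where $d_j^2=\operatorname{Var}\tilde x_j$.

*Step 2: no schedule avoids the fluctuations.* With $\pi_j=4\eta_j(1-\eta_j)$, we have $d_j^2=(1-\pi_j)d_{j-1}^2+\Sigma_{11}\eta_j^2$. Concavity of the square root gives

$$
d_j\ge(1-\pi_j)d_{j-1}+\eta_j\sqrt{\Sigma_{11}\pi_j}\ge(1-4\eta_j)d_{j-1}+\sqrt{\Sigma_{11}}\,\eta_j^{3/2}.
$$

Unrolling this inequality and telescoping,

$$
\sum_{j\in J}\eta_jd_{j-1}\ge\frac{\sqrt{\Sigma_{11}}}4\sum_{k\in J}\eta_k^{3/2}\Big(1-\prod_{k<l\le t}(1-4\eta_l)\Big).
$$

The last factor is at least $1/2$ when $S_{k+1}(t)\ge1/4$. The steps in $J$ with this property have LR sum at least $u-3/4\ge u/2$, and there are at most $T$ of them. Hölder's inequality gives

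$$
\sum_{j\in J}\eta_j\mathbb E|x_{j-1}|\gtrsim u^{3/2}T^{-1/2}.
$$

Finally, apply (12) and Jensen's inequality for $\psi$, over both the randomness and the steps weighted by $\eta_j$. We get $\sum_{j\in J}\eta_jP_j\gtrsim u\,\psi(c\sqrt{u/T})$ for a constant $c\in(0,1]$. Since $u\le S_1(t)\le T$, this is (14). ∎

We use Lemma 3 through the inequality $\mathbb EF_a(w)\ge\frac14(\mathbb E\langle a^u,w\rangle)^2$.

### B.2 Proof of Theorem 1(c)

The quadratic belongs to the class and gives $Q$, by Lemma 1(ii). Lemma 3 with $u=S_1$ and $a=a^u$ gives the other term. ∎

### B.3 Proof of Theorem 2

Since $\sup\inf\le\inf\sup$, it suffices to bound the first from below and the second from above. Set

$$
u_1=T/4,\qquad u_2=T^{1/(1+\alpha-\beta)},\qquad u_3=(T^{1+s}/\varepsilon^2)^{1/(1+s+\alpha)},
$$

with $u_3=\infty$ if $\varepsilon=0$. Expression (3) is of order $u^{-\alpha}$, where $u=\min_ju_j$.

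**Lower bound.** For the quadratic, Cauchy–Schwarz gives

$$
Q\ge(1+S_1)^{-\alpha}+\frac{S_1^2}{T(1+S_1)^{1+\beta}}.
$$

Since $S_1\le u_1$, we have $Q\gtrsim u_1^{-\alpha}$. Treating $S_1\le u_2$ and $S_1>u_2$ separately gives $Q\gtrsim u_2^{-\alpha}$.

If $\varepsilon>0$ and $T\ge2$, then $u_3\ge2$. Take $a=a^{u_3}$, which does not depend on the schedule. The two bounds in Lemma 3 coincide, so every schedule has loss $\gtrsim u_3^{-\alpha}$.

**Upper bound.** Use power decay with peak $\eta=u/T$. The definition of $u$ gives $\eta u^{-\beta}\le u^{-\alpha}$ and $\varepsilon^2\eta^{1+s}\le u^{-\alpha}$.

Also $u\ge\sqrt T/4$. When $s>0$, it follows that $\varepsilon^2\eta^s\le u^{-\alpha s/(1+s)}$ is polynomially small in $T$, uniformly in $\varepsilon$. The hypothesis of Theorem 1(b) therefore holds for large $T$. Theorem 1(a) or (b), with Lemma 1(iv), bounds the loss by a constant times

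$$
u^{-\alpha}+\eta u^{-\beta}+\varepsilon^2\eta^{1+s}\le3u^{-\alpha}.\qquad∎
$$

### B.4 Proof of Theorem 3

The bands $I(2K^j)$, $j\ge0$, are disjoint. Hence

$$a=\sum_{j\ge0}\frac{a^{2K^j}}{2(j+1)}$$

has norm at most one. Given $T$, choose $u=2K^j\asymp T^{(1+s)/(1+s+\alpha)}$, so that $j+1\lesssim\log T$. Both cases of Lemma 3 give

$$
\mathbb E\langle a^u,w_t\rangle\gtrsim\frac{\varepsilon\,u^{-\alpha/2}}{\log T}\qquad\text{for all }0\le t\le T.
$$

This linear inequality passes to deterministic convex combinations. Squaring it proves the theorem. ∎

## C Proof of Theorem 4

Constants here may depend on the model, on the profile $e$, and on a fixed $\delta\in(0,1/4)$. They do not depend on $T$ or on the stable rule. Set

$$
V=T^{1/(p+1)}=T^{1-2\rho},\qquad\Gamma=\frac{2p^2}{\kappa\sigma^2},\qquad h_t=\tfrac12y_t^\kappa\langle x_t,Hx_t\rangle,\qquad B_t=I-\eta_ty_{t-1}^\kappa H .
$$

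The updates are

$$
x_t=B_tx_{t-1}-\eta_t\xi_t,\qquad y_t=\max\Big\{1,\ y_{t-1}+\eta_t\big(py_{t-1}^{-p-1}-\kappa h_{t-1}/y_{t-1}\big)\Big\}.
$$

Stability gives $\eta_t\le1$, so $y_t^2$ increases by at most $O(1)$ per step. Convexity of the square gives

$$
y_t^2-y_{t-1}^2\ge2p\eta_ty_{t-1}^{-p}-2\kappa\eta_th_{t-1}. \tag{15}
$$

### C.1 Energy Balance

For a coordinate projection $P$,

$$
|Px_t|^2=|PB_tx_{t-1}|^2+\eta_t^2\operatorname{tr}(P\Sigma)+m_t, \tag{16}
$$

where $m_t=\eta_t^2(|P\xi_t|^2-\operatorname{tr}(P\Sigma))-2\eta_t\langle PB_tx_{t-1},\xi_t\rangle$ is a martingale difference.

**Lemma 4.** *For any stable rule, with probability $1-O(1/T)$, we have $\max_{t\le T}\langle x_t,Hx_t\rangle\le C\log T$ and, for all $t_0<t_1\le T$,*

$$
\sum_{t_0<t\le t_1}4\eta_th_{t-1}\ge(1-2\delta)\sigma^2\sum_{t_0<t\le t_1}\eta_t^2-C\log^2T. \tag{17}
$$

*On this event, (15) is an equality up to $o(1)\eta_t^2$ whenever $y_{t-1}^2\ge\delta V$.*

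*Proof.* Coordinates with $\Sigma_{ii}=0$ stay at zero. For any other coordinate, let $X_t=x_{t,i}\sqrt{\lambda_i/\Sigma_{ii}}$ and $d=\eta_ty_{t-1}^\kappa\lambda_i\in[0,1]$. Given the past, $X_t$ is Gaussian with mean $(1-d)X_{t-1}$ and variance at most $d$. The Gaussian integral and convexity of the exponential give

$$
\mathbb E\big[e^{X_t^2/4}\mid\text{past}\big]\le e^{(1-d)X_{t-1}^2/4+d/2}\le e^{X_{t-1}^2/4}+2 .
$$

Jensen's inequality with weights $\Sigma_{ii}/\sigma^2$ yields $\mathbb E\exp(\langle x_t,Hx_t\rangle/(4\sigma^2))\le1+2T$. A union bound proves the first claim.

Next, let $P$ project onto finitely many coordinates with $\operatorname{tr}(P\Sigma)\ge(1-\delta)\sigma^2$. On the event just obtained, $|Px_t|^2\le C\log T$ for all $t$. Let $\tilde m_t$ equal $m_t$ when $|Px_{t-1}|^2\le C\log T$, and zero otherwise.

Conditionally on the past, $\tilde m_t$ is centered with sub-exponential norm $O(\eta_t\sqrt{\log T})$. For $\vartheta=c/\log T$ with $c$ small enough,

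$$
\mathbb E\big[e^{-\vartheta\tilde m_t}\mid\text{past}\big]\le e^{\vartheta\delta\sigma^2\eta_t^2}.
$$

Apply Markov's inequality to the resulting supermartingale, and take a union bound over intervals. With probability $1-O(1/T)$, every interval satisfies

$$\sum\tilde m_t\ge-\delta\sigma^2\sum\eta_t^2-C\log^2T.$$

Now sum (16), using $|PB_tx_{t-1}|^2\ge|Px_{t-1}|^2-4\eta_th_{t-1}$. This proves (17).

Finally, if $y_{t-1}^2\ge\delta V$, the step in $y$ has size $O(\eta_ty_{t-1}^{\kappa-1}\log T)=o(1)\eta_t$, because $\kappa<1$. The projection is then inactive, and the gap in (15) is the square of this step. ∎

### C.2 Proof of Part (a)

Work on the event of Lemma 4. Suppose that $y_T^2\ge J\delta V$ for a fixed integer $J$. For $1\le j\le J$, let $t_j$ be the first time from which $y_t^2\ge j\delta V$ holds through time $T$. Then $y_{t_j}^2=j\delta V+O(1)$.

Lemma 4 on $(t_j,t_{j+1}]$ gives, for large $T$,

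$$
\delta V-O(\log^2T)\le\sum_{t_j<t\le t_{j+1}}\Big[2p\eta_t(j\delta V)^{-p/2}-(1-3\delta)\frac{\kappa\sigma^2}2\eta_t^2\Big]\le(t_{j+1}-t_j)\frac{\Gamma\,(j\delta V)^{-p}}{1-3\delta}.
$$

The last inequality maximizes each summand over $\eta_t$. Sum the resulting bounds on $t_{j+1}-t_j$ over $j<J$, and use $V^{p+1}=T$:

$$
1\ge(1-o(1))(1-3\delta)\frac{((J-1)\delta)^{p+1}}{(p+1)\Gamma}.
$$

Take the least $J$ for which the limit of the right side exceeds one. For this $J$, the supposition fails for large $T$. Letting $\delta\to0$ shows that

$$y_T^2\le(1+o(1))\big((p+1)\Gamma T\big)^{1/(p+1)}$$

with probability tending to one. Since $\mathcal L\ge y^{-p}$ and $c_*=((p+1)\Gamma)^{-\rho}$, part (a) follows. ∎

### C.3 Proof of Part (b)

The right side of (4) is nonincreasing in $U$, and it is at least $e/2$ for small $U$. Hence (4) has a unique nonnegative solution, which is positive on $(0,1]$. The function $W=(p(p+2)U)^{2/(p+2)}$ satisfies $W^{-p/2}=AU^{-\alpha}$ and

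$$
W'=\Phi(\tau,W):=2p\,e(\tau)W^{-p/2}-\tfrac12\kappa\sigma^2e(\tau)^2 .
$$

*Step 1: stability.* The update gives $y_t^{p+2}-y_{t-1}^{p+2}\le C\eta_t$, so $y_t^2\le CV$ on every path. Since $T^{-\rho}=V^{-p/2}$, we have $\eta_ty_{t-1}^\kappa\lesssim V^{(\kappa-p)/2}\to0$. Note also that $\sum_t\eta_t^2\asymp V$.

*Step 2: exact energy balance.* Take $P$ as in Lemma 4. The process

$$|(I-P)x_t|^2+\operatorname{tr}((I-P)\Sigma)\sum_{k>t}\eta_k^2$$

is a nonnegative supermartingale with initial value at most $\delta\sigma^2\sum_t\eta_t^2$. The maximal inequality, Lemma 4 and the arbitrariness of $\delta$ give $\max_t|x_t|^2=o_{\mathbb P}(V)$.

Now use (16) with $P=I$. The conditional variances of the $m_t$ sum to at most $C\sum_t\eta_t^2(1+|x_{t-1}|^2)=o_{\mathbb P}(V^2)$. By stopping and Doob's inequality, all partial sums of the $m_t$ are uniformly $o_{\mathbb P}(V)$. Step 1 gives $|x_{t-1}|^2-|B_tx_{t-1}|^2=(4-o(1))\eta_th_{t-1}$. Thus, uniformly over intervals,

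$$
\sum4\eta_th_{t-1}=\sigma^2\sum\eta_t^2+o_{\mathbb P}(V).
$$

*Step 3: the river coordinate.* Let $\hat W_t=y_t^2/V$. By (15) and Step 2, uniformly in $t_0<t_1$,

$$
\hat W_{t_1}-\hat W_{t_0}\ge\frac1T\sum_{t_0<t\le t_1}\Phi(t/T,\hat W_{t-1})-o_{\mathbb P}(1). \tag{18}
$$

By Lemma 4, this is an equality up to $o_{\mathbb P}(1)$ on intervals where $\hat W\ge\delta$.

Let $D_t=\hat W_t-W(t/T)$. Then $D_0=o(1)$, and each step changes $D$ by $o_{\mathbb P}(1)$ uniformly. For downward steps, this follows from (18).

- On a stretch where $D\ge\delta$, we have $\Phi(\cdot,\hat W)\le\Phi(\cdot,W+\delta)\le\Phi(\cdot,W)$. The middle function is continuous on $[0,1]$, so its Riemann sums converge uniformly. Hence $D$ rises by at most $o_{\mathbb P}(1)$.
- On a stretch where $D\le-\delta$, we have $W\ge\delta$ and $\Phi(\cdot,\hat W)\ge\Phi(\cdot,W)$. By (18), $D$ falls by at most $o_{\mathbb P}(1)$.

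Since $\delta$ is arbitrary, $\max_t|D_t|\to0$ in probability. In particular, $T^\rho y_T^{-p}\to AU(1)^{-\alpha}$.

*Step 4: the transverse loss.* Let $t_0=\lceil T/2\rceil$ and $a=cV^{\kappa/2}$. For small enough $c$, Step 3 shows that the event $\mathcal G=\{y_t^\kappa\ge a\text{ for all }t_0\le t\le T\}$ has probability tending to one. Step 1 gives $y_T^\kappa\lesssim a$.

Unroll the second-moment recursion on the event that the lower bound has held so far, and use $\mathbb Ex_{t_0,i}^2\lesssim\Sigma_{ii}V$. This gives

$$
\mathbb E[h_T\mathbf 1_{\mathcal G}]\lesssim\sum_i\Sigma_{ii}\Big[a\lambda_iVe^{-2a\lambda_iS_{t_0+1}}+a\lambda_i\sum_{k>t_0}\eta_k^2e^{-2a\lambda_iS_{k+1}}\Big].
$$

The bracket is $O(T^{-\rho})$ uniformly in $i$, because $V/S_{t_0+1}\lesssim T^{-\rho}$ and $a\lambda_i\eta_k\le1$.

For fixed $i$, the bracket is $o(T^{-\rho})$. Indeed, for any $\tau<1$, the first term and the steps before $\tau T$ are damped by $\exp(-\Omega(T^{1-\rho}))$. The remaining steps contribute $O(T^{-\rho}\max_{[\tau,1]}e)$, and $e(1)=0$. Dominated convergence gives $h_T=o_{\mathbb P}(T^{-\rho})$, which proves (b). ∎

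### C.4 Proof of Part (c)

Since $\rho<1/2$, the profile $e_*$ lies in $L^2[0,1]$ and is an $L^2$ limit of profiles allowed in (b). Substitution shows that its solution $U_*$ corresponds to $W_*(\tau)=((p+1)\Gamma\tau)^{1/(p+1)}$. Hence $AU_*(1)^{-\alpha}=c_*$.

Monotonicity of the right side of (4) in $U$ gives

$$
|U(1)-U_*(1)|\le\|e-e_*\|_{L^1}+\frac{\kappa\sigma^2}{4pA}\,U_*(1)^\alpha\,\|e^2-e_*^2\|_{L^1}.
$$

The right side tends to zero as $e\to e_*$ in $L^2$. By part (a), no limit in (b) is smaller than $c_*$. ∎
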